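# Optimal Error Bounds for Linear and Comparison-Based Summation in the Standard Model of Roundoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small the error in a sum of $n$ real numbers can be made, relative to the one-norm of the summands, if the arithmetic is known only to obey the standard model with unit roundoff $u$. We treat two classes of algorithms of unlimited cost: branch-free linear algorithms with real coefficients, and algorithms that add, subtract and compare but use no nonzero constants. In each class, for $n=\lceil u^{-\rho}\rceil$ and non-integer $\rho>0$, the optimal worst-case error is $(\lceil\rho\rceil+1+o(1))u$ as $u\to0$. For fixed $K\ge2$, the least $L$ in a bound $Ku+Lu^2$ that holds to all orders for $u<1/L$ is of order $n^{1/(\lfloor K\rfloor-1)}$. Thus a change of algorithm improves the bound $3u+4nu^2$ of Hallman and Ipsen to $3u+\mathcal O(\sqrt n\,u^2)$, and $\sqrt n$ is optimal in both classes. For mean-independent roundoffs and linear algorithms with integer coefficients, the same results hold for the mean square error, with $u^2$ in place of $u$. The lower bounds concern the model, not IEEE arithmetic.

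## 1. Introduction

Let $\hat s_n$ be a computed value of $s_n=x_1+\cdots+x_n$, $n\ge2$, with forward error $e_n=\hat s_n-s_n$. Throughout, $\|\cdot\|$ is the one-norm. For Kahan's compensated summation [8], Hallman and Ipsen [5, Section 4.3] derive from the standard model the bound

$$|e_n|\le(3u+4nu^2)\|\mathbf x\|+\mathcal O(u^3).\tag{1.1}$$

They point out that it disagrees with the textbook bound $2u+\mathcal O(nu^2)$, and their sequel [6, Corollary 4.2] retains the same leading terms. We ask which pairs of first and second order coefficients the model permits when the algorithm may be changed.

We derive upper bounds for a multilevel form of compensated summation (Section 2), and lower bounds for linear algorithms (Section 3) and comparison algorithms (Section 4). These bounds match asymptotically (Section 5).

### 1.1. Contributions

**Multilevel compensated summation.** An algorithm with $m$ levels, block size $b=\lceil n^{1/m}\rceil$ and fewer than $7n$ additions has error at most $((m+1)u+11m^2bu^2)\|\mathbf x\|$, provided $mbu\le1/100$. The same proof gives a mean square bound (Theorem 2.2).

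**Linear algorithms.** Once $n$ is a large multiple of $u^{1-m}$ and $u$ is small, every linear algorithm has worst-case error nearly $(m+1)u$ or more (Theorem 3.3). For integer coefficients there is a probabilistic counterpart (Theorem 3.4).

**Comparison algorithms.** The same deterministic lower bound holds for algorithms that sort and branch but use no nonzero constants (Theorem 4.1). Multiplication, division and square roots can save less than $2u$ asymptotically (Theorem 4.2). The bound fails if comparisons and arbitrary constants are both allowed (Remark 4.3).

**Optimal bounds.** In both classes the optimal error is asymptotically a staircase function of $\ln n/\ln(1/u)$ (Corollary 5.1). The possible all-orders bounds $Ku+Lu^2$, valid for $u<1/L$, are as follows (Corollary 5.2).

| First order constant | $K<2$ | $2\le K<3$ | $3\le K<4$ | $4\le K<5$ |
|---|---|---|---|---|
| Least coefficient $L$ | none for large $n$ | $\Theta(n)$ | $\Theta(n^{1/2})$ | $\Theta(n^{1/3})$ |

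The closest earlier results we know are those of Viten'ko [15] and of Demmel, Dumitriu and Holtz [3], see Remark 3.5.

### 1.2. Models for roundoff error

The inputs are exact, as are negation and comparison. There is no overflow or underflow, and $0<u<1$.

**Model 1.1 (Standard model [7]).** The $k$th operation returns $h_k(1+\delta_k)$, where $h_k$ is its exact result on the computed operands and $|\delta_k|\le u$. The $\delta_k$ are otherwise arbitrary.

**Model 1.2 (Mean independence, as in [5]).** In addition, the $\delta_k$ are random variables with $\mathbb E(\delta_k\mid\delta_1,\ldots,\delta_{k-1})=0$.

We call $\delta_kh_k$ the *local error* of the operation. Under Model 1.2 it is orthogonal, in mean square, to every quantity determined by earlier roundoffs. This includes constants and earlier local errors.

IEEE arithmetic has further properties, which permit error-free transformations and a first order constant of one [13], see also [4]. Our deterministic upper bound holds in IEEE arithmetic. Our lower bounds limit what can be deduced from the models alone.

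### 1.3. Classes of algorithms

A *linear algorithm* sets $t_i=x_i$ for $1\le i\le n$, computes

$$t_k=h_k(1+\delta_k),\qquad h_k=\alpha_kt_{p(k)}+\beta_kt_{q(k)},\qquad n<k\le N,$$

where $q(k)\le p(k)<k$, and returns $t_N$. The length $N>n$, the indices and the real coefficients may depend on $n$ and $u$, but not on $\mathbf x$. Examples are summation on a fixed tree, compensated summation, and summation shifted by the empirical mean.

A *comparison algorithm* starts from the inputs and the constant $0$. It adds, subtracts, negates and compares stored numbers, and returns one of them. Each step may depend in any way on $n$, $u$ and the outcomes of earlier comparisons. It must halt for all admissible roundoffs. Examples are sorted summation and Neumaier's method [12].

The *worst-case error* of an algorithm is $E\equiv\sup|e_n|/\|\mathbf x\|$, over all $\mathbf x\ne0$ and all roundoffs in Model 1.1. Its *mean square error* is $M\equiv\sup\mathbb E[e_n^2]/\|\mathbf x\|^2$, over all $\mathbf x\neq0$ and all distributions in Model 1.2.

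Set $\nu\equiv u$ in deterministic statements and $\nu\equiv u^2$ in probabilistic ones. The main lower bounds share the following assumption on an integer $m\ge1$ and a tolerance $0<\epsilon\le1/10$:

$$(m+1)\nu\le\epsilon,\qquad n\ge\frac{8\theta_m}{\epsilon},\qquad\text{where}\quad\theta_j\equiv R^{j-1},\quad R\equiv\frac{10m}{\epsilon^2\nu}.\tag{1.2}$$

## 2. Multilevel compensated summation

After presenting the method (Algorithm 2.1), we bound the error for a single block (Section 2.1) and for the whole sum (Section 2.2).

A *compensated step* maps $(s,y)$ to $(s',c)$ by computing $s'=s+y$, $z=s'-s$ and $c=z-y$. With local errors $r,d,f$, the computed values satisfy

$$s'=s+y+r,\qquad c=r+d+f,\tag{2.1}$$

$$r=\delta\,(s+y),\qquad d=\delta'(y+r),\qquad f=\delta''(r+d).\tag{2.2}$$

Kahan summation of $\omega_1,\ldots,\omega_\ell$ starts from $\sigma_1=\omega_1$ and $c_1=0$. For $2\le j\le\ell$ it computes $y_j=\omega_j-c_{j-1}$ and maps $(\sigma_{j-1},y_j)$ to $(\sigma_j,c_j)$ by a compensated step. It returns $\sigma_\ell$.

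A *level* splits a list into consecutive blocks of $b$ entries, the last possibly shorter, and replaces each block by its computed sum.

**Algorithm 2.1 (Multilevel compensated summation).**

*Input:* $x_1,\ldots,x_n$, and integers $m\ge1$, $b\ge2$ with $n\le b^m$.

1. Reduce the $x_i$ to one number $t$ in $m$ levels. Sum each block sequentially, with a compensated step for the running sum $s$ and the next entry $y$. Set the $n-1$ corrections $c$ aside.
2. Reduce the corrections to one number $C$ in $m$ levels, with Kahan summation in each block.
3. Return $\hat s_n=t-C$.

The cost is at most $3(n-1)+4(n-2)+1<7n$ additions and subtractions. The ingredients are known: corrections are accumulated separately in [11, 12], and blocking is used in [1, 2].

To treat both models at once, define the *size* of a quantity $Z$ as $[Z]\equiv|Z|$ under Model 1.1, and $[Z]\equiv\mathbb E[Z^2]$ under Model 1.2. We use two rules.

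- A local error satisfies $[\delta h]\le\nu[h]$.
- The size of a sum is at most the sum of the sizes, provided under Model 1.2 that the terms are pairwise orthogonal.

### 2.1. Bound for a single block

**Lemma 2.1.** Let $b\ge2$, $b\nu\le1/100$ and $\ell\le b$. Let $\omega_1,\ldots,\omega_\ell$ be previously computed quantities, pairwise orthogonal in the case of Model 1.2, and let $V\equiv\sum_j[\omega_j]$. Then Kahan summation returns $\sum_j\omega_j+g$, where $g$ is a signed sum of distinct local errors from this summation, and $[g]\le4\nu V$.

*Proof.* Let $a_j$ be the local error in $y_j$, and set the local errors with index 1 to zero. From (2.1) and induction,

$$y_j=\omega_j-r_{j-1}-d_{j-1}-f_{j-1}+a_j,\qquad \sigma_{j-1}+y_j=\sum_{i\le j}(\omega_i+a_i)-\sum_{i<j}(d_i+f_i).$$

Abbreviate $\Sigma_r\equiv\sum_j[r_j]$, likewise $\Sigma_a,\Sigma_d,\Sigma_f$, and $Q\equiv\Sigma_a+\Sigma_d+\Sigma_f$. The two rules and (2.2) give $[r_j]\le\nu(V+Q)$, hence $\Sigma_r\le(V+Q)/100$. They also give

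$$\Sigma_a\le\nu(V+\Sigma_r+Q),\qquad\Sigma_d\le\nu(V+2\Sigma_r+Q),\qquad\Sigma_f\le\nu(\Sigma_r+Q).$$

Adding these shows $Q\le\nu(2.04V+3.04Q)$. Since $\nu\le1/200$, we have $Q\le2.1\nu V$. Finally,

$$g=\sum_{i\le\ell}a_i-\sum_{i<\ell}(d_i+f_i)+r_\ell$$

has size at most $Q+\nu(V+Q)\le4\nu V$. ∎

### 2.2. Deterministic and probabilistic bounds

**Theorem 2.2.** If $mb\nu\le1/100$, then Algorithm 2.1 satisfies

$$E\le(m+1)u+11m^2bu^2\quad(\nu=u),\qquad M\le(m+1)u^2+11m^2bu^4\quad(\nu=u^2).$$

*Proof.* Let $X\equiv[\,\|\mathbf x\|\,]$ and $\Lambda\equiv(1+\nu)^{mb}\le1+1.01\,mb\nu\le1.02$.

*Line 1.* The running sums form a tree of height at most $mb$, and each rounding increases the size by a factor of at most $1+\nu$. By the triangle or Minkowski inequality, a node with leaf set $I$ has size at most $\Lambda[\sum_{i\in I}|x_i|]$, both before and after rounding.

Within a level, the entries $y$ have disjoint leaf sets. So do the sums $s+y$ that occupy the same position in different blocks. Summing over all steps in line 1 therefore gives

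$$\sum[y]\le m\Lambda X,\qquad\sum[s+y]\le m(b-1)\Lambda X.$$

By (2.2), the total sizes of the local errors in line 1 satisfy

$$\Sigma_r\le m(b-1)\nu\Lambda X,\qquad\Sigma_d\le\nu(m\Lambda X+\Sigma_r),\qquad\Sigma_f\le\nu(\Sigma_r+\Sigma_d).$$

Hence $\Sigma_r+\Sigma_d\le(1+\nu)mb\nu\Lambda X$, and

$$\Sigma_d+\Sigma_f\le m\Lambda(\nu+3b\nu^2)X\le(m\nu+4.1\,m^2b\nu^2)X,\qquad V\equiv\sum[c]\le1.1\,mb\nu X.$$

*Line 2.* The corrections are sums over disjoint sets of local errors. By Lemma 2.1 the same is true, up to signs, of the entries after each level, so they stay pairwise orthogonal under Model 1.2. Each level increases their total size by a factor of at most $1+4\nu$. Thus $C=\sum c+G$, where $G$ is a signed sum of local errors from line 2, and

$$[G]\le\big((1+4\nu)^m-1\big)V\le5m\nu V\le5.5\,m^2b\nu^2X.$$

*Line 3.* From $t=s_n+\sum r$ and (2.1) we get $t-C=s_n+H$, where

$$H=-\sum(d+f)-G,\qquad[H]\le(m\nu+9.6\,m^2b\nu^2)X.$$

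The error $e_n=H+\delta(s_n+H)$ has size at most $(1+\nu)[H]+\nu X\le((m+1)\nu+11m^2b\nu^2)X$. ∎

For $m=1$ and $b=n$, the bound $2u+11nu^2$ has the textbook form. For $m=2$ it is $3u+44\lceil\sqrt n\rceil u^2$. With $u=2^{-24}$ and $n=2^{30}$ this is below $3.1u$, while the explicit terms in (1.1) amount to $259u$.

## 3. Linear algorithms

We present an explicit expression for the error (Section 3.1) and a nearly additive function on $\mathbb R^n$ (Section 3.2), followed by lower bounds under Model 1.1 (Section 3.3) and Model 1.2 (Section 3.4).

The function vanishes at the inputs and is about $mn$ at the output. We show that an operation can contribute to this increase only in proportion to the error it can cause.

Let $\mathbf 1_i$ be the $i$th canonical vector, and write $p,q$ for $p(k),q(k)$.

### 3.1. Explicit expression for the error

**Lemma 3.1.** There are weights $w_1,\ldots,w_N$ with $w_N=1$, depending only on the algorithm, such that for all real $g_1,\ldots,g_N$,

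$$g_N=\sum_{i\le n}w_ig_i+\sum_{k>n}w_k\,(g_k-\alpha_kg_p-\beta_kg_q).\tag{3.1}$$

The weights are integers if the coefficients are. In particular,

$$e_n=\sum_{i\le n}(w_i-1)x_i+\sum_{k>n}w_k\delta_kh_k.\tag{3.2}$$

*Proof.* The map that keeps $g_1,\ldots,g_n$ and replaces every later $g_k$ by $g_k-\alpha_kg_p-\beta_kg_q$ has a unit lower triangular matrix. Take as weights the last row of its inverse. For (3.2), set $g_k=t_k$. ∎

Expression (3.2) is exact, and its weights do not depend on the roundoffs. The version for trees is classical [7, (4.2)].

### 3.2. Trimmed sums

For $\mathbf y\in\mathbb R^n$ and $y_i\ne0$, sort the entries that have the same sign as $y_i$ by decreasing magnitude, with ties broken by index. Let $\operatorname{rk}_i(\mathbf y)$ be the position of $y_i$ in this list. For every $\theta>0$,

- at most $2\theta$ entries have rank at most $\theta$, and
- an entry of rank greater than $\theta$ has magnitude at most $\|\mathbf y\|/\theta$.

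With the thresholds from (1.2), define

$$\psi_i(\mathbf y)\equiv\#\{1\le j\le m:\operatorname{rk}_i(\mathbf y)>\theta_j\},\qquad F(\mathbf y)\equiv\sum_i\psi_i(\mathbf y)\,y_i,$$

where $\psi_i(\mathbf y)=0$ if $y_i=0$. This is a staircase version of the quasi-linear functionals on $\ell_1$ of Kalton [9] and Ribe [14], which have logarithmic weights.

We have $F(\mathbf 1_i)=0$, and $F(\lambda\mathbf y)=\lambda F(\mathbf y)$ for all real $\lambda$. Also, $F$ is continuous, because it is a linear function of the sorted positive and negative parts of $\mathbf y$. Along a line segment, signs and ranks change only finitely often. Therefore

$$F(\mathbf y+\mathbf h)-F(\mathbf y)=\int_0^1\sum_ih_i\,\psi_i(\mathbf y+\tau\mathbf h)\,d\tau,\qquad|F(\mathbf y+\mathbf h)-F(\mathbf y)|\le m\|\mathbf h\|.\tag{3.3}$$

**Lemma 3.2.** Assume (1.2), and let $\mathbf h=\mathbf a+\mathbf b$. Then

$$|F(\mathbf h)-F(\mathbf a)-F(\mathbf b)|\le(1+\epsilon)\|\mathbf h\|+0.4\,\epsilon^2\nu\,\|\mathbf a\|.\tag{3.4}$$

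If all entries of $\mathbf h$ are at least $\mu>0$, then

$$F(\mathbf a)+F(\mathbf b)\ge(1-\epsilon)\mu mn.\tag{3.5}$$

*Proof.* Set $\mathbf y(\tau)\equiv\mathbf a-\tau\mathbf h$. Since $F$ is odd, (3.3) gives

$$F(\mathbf a)+F(\mathbf b)=F(\mathbf a)-F(\mathbf a-\mathbf h)=\int_0^1\sum_ih_i\,\psi_i(\mathbf y(\tau))\,d\tau.$$

Only indices with $h_i\neq0$ matter, and for these $y_i(\tau)\ne0$ for almost all $\tau$. In the situation of (3.5), at least $n-2\theta_m\ge(1-\epsilon)n$ indices have $\psi_i(\mathbf y(\tau))=m$. This proves (3.5).

The left side of (3.4) is at most $\int_0^1\sum_i|h_i|\,|\psi_i(\mathbf h)-\psi_i(\mathbf y(\tau))|\,d\tau$. The factor $|\psi_i(\mathbf h)-\psi_i(\mathbf y(\tau))|$ counts the thresholds that separate the two ranks. It is therefore at most one plus the number of $j<m$ for which one of the following cases occurs.

*Case A: $\operatorname{rk}_i(\mathbf h)\le\theta_j$ and $\operatorname{rk}_i(\mathbf y(\tau))>\theta_{j+1}$.* At most $2\theta_j$ indices satisfy the first condition. The second implies $|a_i-\tau h_i|\le(\|\mathbf a\|+\|\mathbf h\|)/\theta_{j+1}$, which confines $\tau$ to an interval of length $2(\|\mathbf a\|+\|\mathbf h\|)/(\theta_{j+1}|h_i|)$. The contribution to the integral is at most $4(\|\mathbf a\|+\|\mathbf h\|)/R$.

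*Case B: $\operatorname{rk}_i(\mathbf y(\tau))\le\theta_j$ and $\operatorname{rk}_i(\mathbf h)>\theta_{j+1}$.* For each $\tau$ this holds for at most $2\theta_j$ indices, and each has $|h_i|\le\|\mathbf h\|/\theta_{j+1}$. The contribution is at most $2\|\mathbf h\|/R$.

The total is at most $(1+6m/R)\|\mathbf h\|+(4m/R)\|\mathbf a\|$. Now substitute $m/R=\epsilon^2\nu/10$. ∎

The last term in (3.4) matters only under extreme cancellation. In the next two proofs, randomness in the roundoffs prevents such cancellation on average.

### 3.3. Deterministic lower bound

**Theorem 3.3.** Assume (1.2) with $\nu=u$. Then every linear algorithm has

$$E\ge(1-7\epsilon)(m+1)u.$$

*Proof.* We may assume $E\le(m+1)u\le\epsilon$.

*Choice of roundoffs.* Run the algorithm $n$ times. In run $i$ the input is $\mathbf 1_i$, and the roundoffs are chosen in order as

$$\delta_k=\operatorname{sign}(w_i-1)\operatorname{sign}(w_kh_k)\,\xi_{ik}\,u.$$

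Here $\operatorname{sign}(0)=1$, and the $\xi_{ik}$ are independent and uniform on $\{1-\epsilon,1\}$. This is well defined because $h_k$ depends only on earlier roundoffs.

Collect the values of $t_k$ and $h_k$ from the $n$ runs in vectors $\mathbf t_k,\mathbf h_k\in\mathbb R^n$. Then $\mathbf t_i=\mathbf 1_i$ for $i\le n$, and $\mathbf h_k=\mathbf a_k+\mathbf b_k$ with $\mathbf a_k\equiv\alpha_k\mathbf t_p$ and $\mathbf b_k\equiv\beta_k\mathbf t_q$. Within a run, all terms in (3.2) have the same sign. Summing over the runs and taking expectations gives

$$nE\ge(1-\epsilon)\,u\sum_{k>n}|w_k|\,\mathbb E\|\mathbf h_k\|.\tag{3.6}$$

*Cancellation.* We claim that for $q<p$,

$$\mathbb E\|\mathbf a_k\|\le\frac{2.5}{\epsilon u}\,\mathbb E\|\mathbf h_k\|.\tag{3.7}$$

If $p\le n$, then $\mathbf a_k$ and $\mathbf b_k$ have disjoint supports, and $\|\mathbf a_k\|\le\|\mathbf h_k\|$. If $p>n$, fix a run and condition on its roundoffs before operation $p$. This determines $h_p$, $t_q$ and the sign of $\delta_p$. Then $h_k$ takes two equally likely values at distance $\epsilon u|\alpha_kh_p|$, so

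$$\mathbb E|h_k|\ge\frac{\epsilon u}2\,\mathbb E|\alpha_kh_p|\ge\frac{\epsilon u}{2(1+u)}\,\mathbb E|\alpha_kt_p|.$$

Summing over the runs proves (3.7).

*A single operation.* Define $\Delta_k\equiv F(\mathbf t_k)-F(\mathbf a_k)-F(\mathbf b_k)$. By (3.3),

$$|F(\mathbf t_k)-F(\mathbf h_k)|\le mu\|\mathbf h_k\|\le\epsilon\|\mathbf h_k\|.$$

If $q=p$, then $F(\mathbf h_k)=F(\mathbf a_k)+F(\mathbf b_k)$ by homogeneity. If $q<p$, apply (3.4) and (3.7). In both cases

$$\mathbb E|\Delta_k|\le(1+3\epsilon)\,\mathbb E\|\mathbf h_k\|.$$

*All operations.* Apply (3.1) to $g_k=F(\mathbf t_k)$, and cancel $F(\mathbf t_N)$ on both sides:

$$F(\mathbf a_N)+F(\mathbf b_N)=\sum_{n<k<N}w_k\Delta_k.\tag{3.8}$$

Since $E\le\epsilon$, the entries of $\mathbf h_N$ are at least $(1-\epsilon)/(1+u)\ge1-2\epsilon$. By (3.5), the left side of (3.8) is at least $(1-3\epsilon)mn$. Hence

$$\sum_{n<k<N}|w_k|\,\mathbb E\|\mathbf h_k\|\ge\frac{1-3\epsilon}{1+3\epsilon}\,mn\ge(1-6\epsilon)mn.$$

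The term $k=N$ adds at least $(1-2\epsilon)n$. Substitution into (3.6) gives $E\ge(1-\epsilon)(1-6\epsilon)(m+1)u$. ∎

### 3.4. Probabilistic lower bound

The roundoffs below are independent, so the bound applies to both probabilistic models in [5].

**Theorem 3.4.** Assume (1.2) with $\nu=u^2$, and let the roundoffs be independent and uniform on $\{-u,u\}$. For every linear algorithm with integer coefficients, there is an input $\mathbf 1_i$ with

$$\mathbb E[e_n^2]\ge(1-3\epsilon)(m+1)u^2.$$

*Proof.* If $w_i\ne1$ for some $i\le n$, then for the input $\mathbf 1_i$ the mean $\mathbb E[e_n]=w_i-1$ is a nonzero integer, and $\mathbb E[e_n^2]\ge1$. So assume $w_1=\cdots=w_n=1$.

Let $S_k$ be the sum of $\mathbb E[h_k^2]$ over the $n$ inputs $\mathbf 1_i$. By (3.2) and orthogonality, the corresponding sum of $\mathbb E[e_n^2]$ equals

$$u^2\sum_{k>n}w_k^2S_k\ \ge\ u^2\sum_{k>n}|w_k|S_k.\tag{3.9}$$

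Let $\boldsymbol\ell_k\in\mathbb Z^n$ contain the values of $t_k$ for these inputs in exact arithmetic. For $k>n$ its entries are the means of $h_k$. An integer $z$ satisfies $|z|\le z^2$, so $\|\boldsymbol\ell_k\|\le S_k$.

For $q<p$ we also have $u^2\|\alpha_k\boldsymbol\ell_p\|\le S_k$. If $p\le n$, this follows from disjoint supports. If $p>n$, conditioning on the roundoffs before operation $p$ gives

$$\mathbb E[h_k^2]\ge u^2\,\mathbb E[(\alpha_kh_p)^2]\ge u^2(\alpha_k\mathbb E[h_p])^2\ge u^2\,|\alpha_k\mathbb E[h_p]|.$$

Now (3.4), or homogeneity when $q=p$, implies

$$|F(\boldsymbol\ell_k)-\alpha_kF(\boldsymbol\ell_p)-\beta_kF(\boldsymbol\ell_q)|\le(1+2\epsilon)S_k.$$

All entries of $\boldsymbol\ell_N$ equal one. Identity (3.8) for the vectors $\boldsymbol\ell_k$, together with (3.5), yields

$$(1+2\epsilon)\sum_{n<k<N}|w_k|S_k\ge(1-\epsilon)mn.$$

Since $S_N\ge n$, the sum (3.9) is at least $(1-3\epsilon)(m+1)nu^2$. One of the $n$ inputs attains at least the average. ∎

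**Remark 3.5.** Viten'ko [15] proves an optimality result for pairwise summation. As Higham explains [7, Chapter 4], it concerns the no-guard-digit model, which perturbs the operands rather than the result. Kao and Wang [10] work in the standard model, but optimize over trees, which excludes compensation. Demmel, Dumitriu and Holtz [3] admit general algorithms in Model 1.1, and show that $x_1+x_2+x_3$ cannot be computed with small error relative to $|s_3|$. Their obstruction occurs near $s_3=0$, and does not determine the error relative to $\|\mathbf x\|$ or its growth with $n$.

## 4. Comparison algorithms

Branching invalidates (3.2). Instead, we construct two arithmetics that an algorithm cannot tell apart, first for addition and subtraction (Section 4.1), and then for all operations of the standard model (Section 4.2).

Let $\mathbb G$ be the binary floating point numbers with unbounded exponent and precision $P$, where $\epsilon u/2<2^{-P}\le\epsilon u$. Rounding to $\mathbb G$ has relative error at most $\epsilon u$ when done to nearest, and at most $2\epsilon u$ when directed. The spacing of $\mathbb G$ limits cancellation:

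$$\max(|a|,|b|)\le2^P|a+b|\le\frac{2|a+b|}{\epsilon u}\qquad\text{for }a,b\in\mathbb G,\ a+b\ne0.\tag{4.1}$$

### 4.1. Addition and subtraction

**Theorem 4.1.** Assume (1.2) with $\nu=u$. Then every comparison algorithm has

$$E\ge(1-7\epsilon)(m+1)u,$$

and an error of this size occurs for the input $x_1=\cdots=x_n=1$.

*Proof.* *A grid with a gap.* Let $\gamma\equiv(1-6\epsilon)u$. Obtain $\mathbb G'$ from $\mathbb G$ by deleting all $t$ with $\big||t|-n\big|<\gamma n$. It still contains $0$ and $\pm1$. Let $\operatorname{rd}(h)$ be the element of $\mathbb G'$ nearest to $h$, with ties toward zero. Then

$$|\operatorname{rd}(h)-h|\le\begin{cases}\epsilon u|h|,&|h|\le n/2,\\(1-3\epsilon)u|h|,&|h|>n/2.\end{cases}\tag{4.2}$$

In the first case, the nearest element of $\mathbb G$ has not been deleted. In the second case, let $h>0$ by symmetry. Round $(1+\gamma)h$ upward in $\mathbb G$ if $h\ge n$, and round $(1-\gamma)h$ downward if $h<n$. This gives an element of $\mathbb G'$ within $(\gamma+3\epsilon u)h$ of $h$.

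Run the algorithm on the vector of ones, with every sum rounded by $\operatorname{rd}$. By (4.2) this run obeys Model 1.1. It returns some $y\in\mathbb G'$, so $|y-n|\ge\gamma n$.

*Two distortions.* With $\chi_j(t)\equiv\max(-\theta_j,\min(\theta_j,t))$ and $\kappa\equiv(1-3\epsilon)u$, define

$$g(t)\equiv\sum_{j=1}^m\big(t-\chi_j(t)\big),\qquad\phi_\pm(t)\equiv t\pm\kappa g(t).$$

The function $g$ is odd and has slopes in $[0,m]$. Hence each $\phi\in\{\phi_+,\phi_-\}$ is odd and has slopes in $[1-\epsilon,1+\epsilon]$. It fixes $0$ and $1$.

Replace every number $t$ in the run by $\phi(t)$. This preserves the inputs, the negations and the outcomes of all comparisons. The result is again a run under Model 1.1, provided that

$$|\phi(\operatorname{rd}(h))-\phi(a)-\phi(b)|\le u\,|\phi(a)+\phi(b)|\qquad\text{for }a,b\in\mathbb G',\ h=a+b.\tag{4.3}$$

*Proof of (4.3).* For $h=0$ both sides vanish, so let $h\ne0$. The right side equals $u|\phi(a)-\phi(-b)|\ge(1-\epsilon)u|h|$. The left side is at most

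$$(1+\epsilon)|\operatorname{rd}(h)-h|+\kappa\sum_j|D_j|,\qquad D_j\equiv\chi_j(a)+\chi_j(b)-\chi_j(h).\tag{4.4}$$

Both $\chi_j(a)+\chi_j(b)=\chi_j(a)-\chi_j(a-h)$ and $\chi_j(h)$ lie between $0$ and $h$, and have magnitude at most $2\theta_j$. Thus $|D_j|\le\min(|h|,2\theta_j)$. Moreover $D_j=0$ if $\theta_j\ge T\equiv\max(|a|,|b|,|h|)$.

Suppose $|h|\le n/2$. The largest $j$ with $\theta_j<T$, if there is one, contributes at most $|h|$ to $\sum_j|D_j|$. By (4.1), the smaller $j$ contribute at most

$$2T(R^{-1}+R^{-2}+\cdots)\le\frac{4T}{R}\le\frac{8|h|}{\epsilon uR}\le\epsilon|h|.$$

So (4.4) is at most $(1+\epsilon)(\epsilon u+\kappa)|h|\le(1-\epsilon)u|h|$.

Suppose $|h|>n/2$. Then $\sum_j|D_j|\le4\theta_m\le\epsilon|h|$. So (4.4) is at most $\big((1+\epsilon)(1-3\epsilon)+\epsilon\big)u|h|\le(1-\epsilon)u|h|$. This proves (4.3).

*The two outputs.* The distorted runs return $y\pm\kappa g(y)$. Since $|g(y)|\ge g(n)-m|y-n|$ and $g(n)\ge(1-\epsilon)mn$, the larger of the two errors is

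$$|y-n|+\kappa|g(y)|\ge(1-\epsilon)(\gamma+\kappa m)\,n\ge(1-7\epsilon)(m+1)un.\qquad∎$$

Both arithmetics in this proof are deterministic and do not depend on the algorithm. Their addition is commutative, monotone and symmetric under a change of sign, and adding zero is exact. So the bound survives if the model is strengthened by these properties.

### 4.2. Multiplication, division and square roots

**Theorem 4.2.** Let $u\le\epsilon\le1/10$. Allow a comparison algorithm also to multiply, divide, take square roots and use the constant $1$. Then for every $n$,

$$E\ge1-n^{-\lambda},\qquad\lambda\equiv\frac{(1-3\epsilon)u}{3+\ln(1/(\epsilon u))}.$$

*Proof.* Run the algorithm on the vector of ones with rounding to nearest in $\mathbb G$, and call the output $y$. Replace every number $t$ by $\phi(t)\equiv\operatorname{sign}(t)|t|^\sigma$, where $\sigma=1\pm\lambda$. This map preserves order, fixes $0$ and $1$, and commutes with negation, multiplication, division and square roots.

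For a sum $h=a+b\ne0$, set $r\equiv\max(a/h,b/h)$. By (4.1), $1/2\le r\le2/(\epsilon u)$, and

$$\frac{\phi(a)+\phi(b)}{\phi(h)}=\phi(r)+\phi(1-r).$$

For $r\le1$ this ratio lies between $1$ and $2^{1-\sigma}$. For $r>1$ it equals $\sigma\int_{r-1}^rt^{\sigma-1}dt$, which lies between $1$ and $\sigma r^{\sigma-1}$. Since $|\ln\sigma|\le2\lambda$, the logarithm of the ratio has magnitude at most

$$\lambda\big(2+\ln(2/(\epsilon u))\big)\le(1-3\epsilon)u.$$

Sums with $h=0$ remain exact.

In every operation, rounding in $\mathbb G$ contributes a further factor $(1+\delta)^\sigma$ with $|\delta|\le\epsilon u$. Its logarithm has magnitude at most $2\epsilon u$. The total is at most $(1-\epsilon)u\le\ln(1+u)$, so both distorted runs obey Model 1.1.

We may assume $E<1$, so that $y>0$. With $B\equiv-\ln(1-E)\ge\ln(1+E)$, the two outputs satisfy

$$(1+\lambda)\ln y\le\ln n+B,\qquad(1-\lambda)\ln y\ge\ln n-B.$$

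Eliminating $\ln y$ gives $B\ge\lambda\ln n$. ∎

For fixed $u$, the bound tends to one as $n\to\infty$. For $n=\lceil u^{-\rho}\rceil$ and $u\to0$, it gives $E\ge(\rho-o(1))u$, because $\epsilon$ is arbitrary. For non-integer $\rho$, the constant $\rho$ is less than two below the optimal constant $\lceil\rho\rceil+1$ in Corollary 5.1.

**Remark 4.3.** Comparisons combined with arbitrary constants do escape these bounds, because the control flow can then act as a wide accumulator. Let $T\equiv\max_i|x_i|>0$ and $\eta\equiv u^2/n$. By comparisons, find integers $j_i$ such that $x_i$ lies between the computed products of $T$ with the constants $j_i\eta$ and $(j_i+1)\eta$. Then

$$|j_i\eta T-x_i|\le\frac{u|x_i|}{1-u}+\eta T.$$

Returning the computed product of $T$ with the constant $\eta\sum_ij_i$ gives $E\le2u+\mathcal O(u^2)$, uniformly in $n$.

## 5. Optimal bounds

We combine the preceding bounds to obtain the optimal error (Corollary 5.1) and the optimal second order coefficient (Corollary 5.2).

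Let $E_*(n,u)$ be the infimum of $E$ over linear algorithms, or over comparison algorithms. The results hold for either choice. Let $M_*(n,u)$ be the infimum of $M$ over linear algorithms with integer coefficients. Algorithm 2.1 belongs to all three classes.

**Corollary 5.1.** Fix $\rho>0$, and let $n=\lceil u^{-\rho}\rceil$. Then

$$\lim_{u\to0}\frac{E_*(n,u)}u=\lceil\rho\rceil+1\quad\text{if }\rho\notin\mathbb Z,\qquad\lim_{u\to0}\frac{M_*(n,u)}{u^2}=\lceil\rho/2\rceil+1\quad\text{if }\rho/2\notin\mathbb Z.$$

*Proof.* Take $m=\lceil\rho\rceil$ or $m=\lceil\rho/2\rceil$, respectively, and $b=\lceil n^{1/m}\rceil$. Then $b\nu\to0$, and Theorem 2.2 gives the upper bounds. Also $n\nu^{m-1}\to\infty$, so for every fixed $\epsilon$, assumption (1.2) holds once $u$ is small. Theorems 3.3, 3.4 and 4.1 give the lower bounds. ∎

In particular, no algorithm in these classes has a worst-case or root mean square error bound $Ku\|\mathbf x\|$ with $K$ independent of $n$ and $u$.

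**Corollary 5.2.** Fix $K\ge2$, and let $m\equiv\lfloor K\rfloor-1$. Let $L_K(n)$ be the infimum of all $L\ge1$ such that

$$E_*(n,u)\le K\nu+L\nu^2\qquad\text{whenever }0<\nu<1/L,\tag{5.1}$$

where $\nu=u$. There is a constant $c_K>0$ such that

$$c_K\,n^{1/m}\le L_K(n)\le100\,m^2\lceil n^{1/m}\rceil,\qquad n\ge2.$$

For $K<2$ and all sufficiently large $n$, no $L$ satisfies (5.1). The same statements hold for $M_*$ with $\nu=u^2$.

*Proof.* The upper bound follows from Theorem 2.2 with $b=\lceil n^{1/m}\rceil$.

For the lower bound, note that $K<m+2$, and choose $\epsilon\le1/10$ with $(1-7\epsilon)(m+2)>K+\epsilon$. If $L$ satisfies (5.1), set $\nu=\epsilon/((m+2)L)$. The optimal error is then at most $(K+\epsilon)\nu$. By Theorems 3.3, 3.4 and 4.1, assumption (1.2) must fail with $m+1$ in place of $m$. Its first inequality holds, so

$$n<\frac8\epsilon\left(\frac{10(m+1)(m+2)L}{\epsilon^3}\right)^m.$$

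Solving for $L$ gives the lower bound.

For $K<2$, choose $\epsilon\le1/10$ with $2(1-7\epsilon)>K$. For $m=1$, assumption (1.2) requires only $n\ge8/\epsilon$ and $2\nu\le\epsilon$. The lower bounds then contradict (5.1) as $\nu\to0$. ∎

Corollary 5.2 concerns bounds that hold to all orders, rather than truncated expansions whose remainder may grow arbitrarily with $n$. Within our classes, the textbook form $2u+\mathcal O(nu^2)$ is attainable, and neither the constant 2 nor the order $n$ can be reduced while the other is kept. With the constant 3 from (1.1), the optimal second order term is of order $\sqrt n\,u^2$. We have not determined the exact optimal error at the steps of the staircase, where $n$ is comparable to an integer power of $1/\nu$.

## References

[1] P. Blanchard, N. J. Higham and T. Mary, *A class of fast and accurate summation algorithms*, SIAM J. Sci. Comput., 42 (2020).

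[2] A. M. Castaldo, R. C. Whaley and A. T. Chronopoulos, *Reducing floating point error in dot product using the superblock family of algorithms*, SIAM J. Sci. Comput., 31 (2008).

[3] J. Demmel, I. Dumitriu and O. Holtz, *Toward accurate polynomial evaluation in rounded arithmetic*, arXiv:math/0508350, 2005.

[4] L. Gao and F. Baidoo, *Dekker's floating point number system and compensated summation algorithms*, arXiv:2602.19452, 2026.

[5] E. Hallman and I. C. F. Ipsen, *Deterministic and probabilistic error bounds for floating point summation algorithms*, arXiv:2107.01604, 2021.

[6] E. Hallman and I. C. F. Ipsen, *Precision-aware deterministic and probabilistic error bounds for floating point summation*, arXiv:2203.15928, 2022.

[7] N. J. Higham, *Accuracy and Stability of Numerical Algorithms*, 2nd ed., SIAM, 2002.

[8] W. Kahan, *Further remarks on reducing truncation errors*, Comm. ACM, 8 (1965).

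[9] N. J. Kalton, *The three space problem for locally bounded F-spaces*, Compositio Math., 37 (1978).

[10] M.-Y. Kao and J. Wang, *Linear-time approximation algorithms for computing numerical summation with provably small errors*, arXiv:cs/9907015, 1999.

[11] A. Klein, *A generalized Kahan–Babuška-summation-algorithm*, Computing, 76 (2006).

[12] A. Neumaier, *Rundungsfehleranalyse einiger Verfahren zur Summation endlicher Summen*, Z. Angew. Math. Mech., 54 (1974).

[13] T. Ogita, S. M. Rump and S. Oishi, *Accurate sum and dot product*, SIAM J. Sci. Comput., 26 (2005).

[14] M. Ribe, *Examples for the nonlocally convex three space problem*, Proc. Amer. Math. Soc., 73 (1979).

[15] I. V. Viten'ko, *Optimal algorithms for addition and multiplication on machines with floating point*, USSR Comput. Math. Math. Phys., 8(5) (1968), pp. 183–195.
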